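# Move the Snapshot and Skip the Variance Bound: A Short Proof for Loopless Katyusha

Claude

*Autonomous unpublished manuscript*

## Abstract

Kovalev, Horváth and Richtárik proved that loopless Katyusha (`L-Katyusha`) minimizes a $\mu$-strongly convex average of $n$ convex $L$-smooth functions in $\mathcal O((n+\sqrt{nL/\mu})\log 1/\varepsilon)$ iterations. Their proof separates out the error of the gradient estimator, detaches it by Young's inequality, and bounds its variance by co-coercivity. We give a proof with none of these steps. The idea is to displace the snapshot point, in the analysis only, by a mean-zero vector that cancels the randomness of the step. The textbook argument for deterministic acceleration then applies, using only the inequalities that define smoothness and (strong) convexity. The algorithm, its parameters, the Lyapunov function and all three contraction factors are unchanged.

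## 1 Introduction

Training a supervised model usually means minimizing an average of losses, one for each data point:

$$\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x). \tag{1}$$

**Variance-reduced methods.** `SVRG` [5] stores a *snapshot* $w^k$ with its full gradient, draws an index $i$, and estimates $\nabla f(x^k)$ by

$$g^k=\nabla f_i(x^k)-\nabla f_i(w^k)+\nabla f(w^k). \tag{2}$$

`Katyusha` [1] accelerates this scheme with a momentum term that pulls $x^k$ towards $w^k$. Both methods renew the snapshot in an outer loop. The methods `L-SVRG` and `L-Katyusha` of Kovalev, Horváth and Richtárik [6] renew it on the toss of a coin, a device that appears for `SVRG` already in [3].

**Convergence for smooth and strongly convex functions.** We work under two assumptions and write $x^*$ for the minimizer of $f$.

**Assumption 1.1** (convexity and $L$-smoothness). Each $f_i$ is differentiable, and for all $a,b\in\mathbb R^d$,
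$$0\le f_i(b)-f_i(a)-\langle\nabla f_i(a),b-a\rangle\le \tfrac L2\|b-a\|^2 .$$

**Assumption 1.2** ($\mu$-strong convexity). There is $\mu>0$ such that for all $a,b\in\mathbb R^d$,
$$f(b)\ge f(a)+\langle\nabla f(a),b-a\rangle+\tfrac\mu2\|b-a\|^2 .$$

Convexity of the individual $f_i$ is not listed in [6], but the proofs there use it. Appendix D shows that the theorem on `L-Katyusha` is false without it.

The main result of [6], Theorem 4.6, gives `L-Katyusha` the complexity $\mathcal O((n+\sqrt{nL/\mu})\log 1/\varepsilon)$. Its proof takes five lemmas and rests on Allen-Zhu's variance bound [1],

$$\mathrm E\|g^k-\nabla f(x^k)\|^2\le 2L\big(f(w^k)-f(x^k)-\langle\nabla f(x^k),w^k-x^k\rangle\big). \tag{3}$$

The later analyses known to us keep this mechanism. The extension to arbitrary sampling [11] takes a form of (3) as its hypothesis, and the extension to adaptive sampling [15] retains the Young step. Hu, Wright and Lessard [4] certify the one-step inequality of the original `Katyusha` by a semidefinite program. The same rate is attained by different algorithms, some with fewer sequences of iterates [7, 8, 9, 16], whose analyses also go through a variance bound.

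## 2 Contributions

**A proof without the variance bound.** We prove Theorem 4.6 of [6] from a single lemma. The complete argument consists of Section 4 and Appendices A and C, and it invokes no outside result. Neither the error $g^k-\nabla f(x^k)$ nor the norm of any gradient appears in it.

**Nothing is lost.** Our Lemma 4.1 is exactly the contraction in [6, Lemma 4.5], for the whole range of parameters.

**What is new and what is borrowed.** The new step, to our knowledge, is the displaced snapshot (6) together with the identity (7). The other ingredients are known:

- The Lyapunov function and the treatment of the coin toss come from [6].
- Evaluating a tangent plane on a convex combination and then applying the three-point property is the deterministic argument of Auslender and Teboulle [2] and Tseng [14]. It is combined with a variance bound in [8], which is the closest earlier proof in form.
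- Tilting a loss so that its gradient at a reference point is the full gradient comes from `DANE` [13]. Its connection with `SVRG` is described in [12].

Section 3 covers the companion theorem on `L-SVRG` for completeness. That proof condenses the standard one, and we claim no new idea for it.

**Notation.** Within one iteration we drop the superscript $k$ and write $+$ for $k+1$. There, $\mathrm E$ is the expectation over the current index and coin given the past, and *nonrandom* means determined by the past. The theorems use total expectations. All indices and coins are independent, and $f^*:=f(x^*)$.

## 3 Loopless SVRG (`L-SVRG`)

**The algorithm.** We recall the method from [6].

> **Algorithm 1** (`L-SVRG`). Choose $\eta>0$, $p\in(0,1]$ and $x^0=w^0$. For $k=0,1,\dots$:
>
> 1. Draw $i$ uniformly from $\{1,\dots,n\}$ and form $g^k$ by (2).
> 2. Set $x^{k+1}=x^k-\eta g^k$.
> 3. Set $w^{k+1}=x^k$ with probability $p$, and $w^{k+1}=w^k$ otherwise.

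**Convergence theory.** Let
$$G(u):=\frac1n\sum_{j=1}^n\|\nabla f_j(u)-\nabla f_j(x^*)\|^2,\qquad \mathcal D^k:=\frac{4\eta^2}{p}G(w^k),\qquad \Phi^k:=\|x^k-x^*\|^2+\mathcal D^k .$$
The following one-step estimate is proved in Appendix B.

**Lemma 3.1.** If $\eta\le 1/(6L)$, then $\mathrm E\,\Phi^+\le(1-\eta\mu)\|x-x^*\|^2+(1-p/2)\mathcal D$.

**Theorem 3.2** ([6, Theorem 3.5]). Let $\eta=1/(6L)$, $p=1/n$ and $\varepsilon\in(0,1)$. Then $\mathrm E\,\Phi^k\le\varepsilon\Phi^0$ whenever $k\ge\max\{6L/\mu,\,2n\}\log(1/\varepsilon)$.

*Proof.* Iterating Lemma 3.1 gives $\mathrm E\,\Phi^k\le\big(1-\min\{\frac{\mu}{6L},\frac1{2n}\}\big)^k\Phi^0$. ∎

## 4 Loopless Katyusha (`L-Katyusha`)

**The algorithm.** This method is also taken from [6] without change.

> **Algorithm 2** (`L-Katyusha`). Choose $\theta_1,\theta_2>0$ with $\theta_3:=1-\theta_1-\theta_2\ge0$, $p\in(0,1]$ and $y^0=z^0=w^0$. Put $\sigma=\mu/L$ and $\eta=\frac{\theta_2}{(1+\theta_2)\theta_1}$. For $k=0,1,\dots$:
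>
> 1. Set $x^k=\theta_1z^k+\theta_2w^k+\theta_3y^k$.
> 2. Draw $i$ uniformly from $\{1,\dots,n\}$ and form $g^k$ by (2).
> 3. Set $z^{k+1}=\frac1{1+\eta\sigma}\big(\eta\sigma x^k+z^k-\frac\eta Lg^k\big)$.
> 4. Set $y^{k+1}=x^k+\theta_1(z^{k+1}-z^k)$.
> 5. Set $w^{k+1}=y^k$ with probability $p$, and $w^{k+1}=w^k$ otherwise.

**Convergence theory.** The Lyapunov function is $\Psi^k:=\mathcal Z^k+\mathcal Y^k+\mathcal W^k$, where

$$\mathcal Z^k:=\frac{L(1+\eta\sigma)}{2\eta}\|z^k-x^*\|^2,\qquad \mathcal Y^k:=\frac{f(y^k)-f^*}{\theta_1},\qquad \mathcal W^k:=\frac{\theta_2(1+\theta_1)}{p\theta_1}\big(f(w^k)-f^*\big).$$

We first read $g$ as the slope of a tangent plane. Define the random functions

$$h(u):=f_i(u)+\langle\nabla f(w)-\nabla f_i(w),u\rangle,\qquad \ell(u):=h(x)+\langle g,u-x\rangle .$$

For nonrandom $u$, averaging over $i$ gives

$$\mathrm E\,h(u)=f(u),\qquad \mathrm E\,\ell(u)=f(x)+\langle\nabla f(x),u-x\rangle. \tag{4}$$

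The function $h$ differs from $f_i$ by a linear term, so it is convex and $L$-smooth. Also $\nabla h(x)=g$ and $\nabla h(w)=\nabla f(w)$. Hence for every $u$, even one that depends on $i$,

$$\ell(u)\le h(u)\le h(w)+\langle\nabla f(w),u-w\rangle+\tfrac L2\|u-w\|^2. \tag{5}$$

The slope on the right is nonrandom, so moving $w$ by a mean-zero vector has only a quadratic cost on average. We use this freedom to cancel the randomness in $y^+=\theta_1z^++\theta_2w+\theta_3y$. Define the *displaced snapshot*

$$v:=w-\frac{\theta_1}{\theta_2}\big(z^+-\mathrm Ez^+\big). \tag{6}$$

Then $\mathrm Ev=w$, and for every outcome of $i$,

$$\mathrm Ey^+=\theta_1z^++\theta_2v+\theta_3y. \tag{7}$$

Applying the affine function $\ell$ to (7) and bounding its three values yields our one lemma. The details are in Appendix C.

**Lemma 4.1.** For all parameters allowed in Algorithm 2,

$$\mathrm E\,\Psi^+\le\frac{1}{1+\eta\sigma}\mathcal Z+\big(1-\theta_1(1-\theta_2)\big)\mathcal Y+\Big(1-\frac{p\theta_1}{1+\theta_1}\Big)\mathcal W. \tag{8}$$

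The main theorem follows by comparing the three factors with a single number.

**Theorem 4.2** ([6, Theorem 4.6]). Let $\theta_1=\min\{\sqrt{2\sigma n/3},\,1/2\}$, $\theta_2=1/2$, $p=1/n$ and $\varepsilon\in(0,1)$. Then $\mathrm E\,\Psi^k\le\varepsilon\Psi^0$ whenever

$$k\ge\Big(1+\max\big\{4n,\sqrt{6nL/\mu}\big\}\Big)\log\frac1\varepsilon .$$

*Proof.* Put $\rho:=\theta_1/(2n)$, so that $1/\rho=\max\{4n,\sqrt{6nL/\mu}\}$. Since $\theta_1^2\le2\sigma n/3$, we have $\eta\sigma=\sigma/(3\theta_1)\ge\rho$. Also $\theta_1(1-\theta_2)\ge\rho$ and $p\theta_1/(1+\theta_1)\ge\rho$. As $1-\rho\le1/(1+\rho)$, each factor in (8) is at most $1/(1+\rho)$. Therefore
$$\mathrm E\,\Psi^k\le(1+\rho)^{-k}\Psi^0\le e^{-k/(1+1/\rho)}\,\Psi^0. \qquad\blacksquare$$

**Discussion.** The usual route makes a round trip. Co-coercivity, and with it (3), is proved by optimizing a bound like (5) over $u$, which turns an inner product into a squared gradient norm. Young's inequality is then needed to get from that norm back to the inner product that arises in the analysis. Evaluating (5) at $v$ removes both steps. Because $\ell$ has slope $g$, there is also no error term to carry between lemmas.

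The proof also explains the formula for $\eta$. Measured in units of $\frac L2\mathrm E\|z^+-z\|^2$, the move from $x$ to $y^+$ costs $\theta_1^2$ and the displacement of the snapshot costs $\theta_1^2/\theta_2$, while the update of $z$ earns $\theta_1/\eta$. The stepsize of [6] is the one that balances these amounts.

# Supplementary Material

## A Auxiliary Fact

For a random vector $X$ and a nonrandom vector $c$, expanding the square gives

$$\mathrm E\|X-\mathrm EX\|^2=\mathrm E\|X-c\|^2-\|\mathrm EX-c\|^2\le \mathrm E\|X-c\|^2. \tag{9}$$

## B Proof for Algorithm 1 (`L-SVRG`)

### Proof of Lemma 3.1

Put $r:=x-x^*$, $a:=\nabla f_i(x)-\nabla f_i(x^*)$ and $b:=\nabla f_i(w)-\nabla f_i(x^*)$. Then $g=a-(b-\mathrm Eb)$, so (9) gives $\mathrm E\|g\|^2\le2G(x)+2G(w)$. The coin toss gives $\mathrm E\,\mathcal D^+=(1-p)\mathcal D+4\eta^2G(x)$. Expanding $\|r-\eta g\|^2$, we obtain

$$\mathrm E\,\Phi^+\le\|r\|^2-2\eta\langle\nabla f(x),r\rangle+6\eta^2G(x)+(1-p/2)\mathcal D .$$

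Since $f_i$ is convex and $L$-smooth, $\|a\|^2\le L\langle a,r\rangle$ by [10, Theorem 2.1.5]. Averaging and using $6\eta L\le1$ gives $6\eta^2G(x)\le\eta\langle\nabla f(x),r\rangle$. Finally, adding Assumption 1.2 for the pairs $(x,x^*)$ and $(x^*,x)$ gives $\langle\nabla f(x),r\rangle\ge\mu\|r\|^2$. ∎

## C Proof for Algorithm 2 (`L-Katyusha`)

### Proof of Lemma 4.1

Let $S:=\frac L2\mathrm E\|z^+-z\|^2$. The average $f$ is $L$-smooth and $y^+-x=\theta_1(z^+-z)$. Using (4) at the nonrandom point $\mathrm Ey^+$, and then (7), we get

$$\mathrm Ef(y^+)\le \mathrm E\,\ell(\mathrm Ey^+)+\theta_1^2S=\theta_1\mathrm E\,\ell(z^+)+\theta_2\mathrm E\,\ell(v)+\theta_3\mathrm E\,\ell(y)+\theta_1^2S. \tag{10}$$

*At $y$.* By (4) and the convexity of $f$,
$$\mathrm E\,\ell(y)\le f(y).$$

*At $v$.* Take expectations in (5) with $u=v$. The linear term vanishes because $\mathrm Ev=w$, so by (4), (6) and (9),
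$$\mathrm E\,\ell(v)\le f(w)+\tfrac L2\mathrm E\|v-w\|^2\le f(w)+\frac{\theta_1^2}{\theta_2^2}S .$$

*At $z^+$.* Step 3 of Algorithm 2 says that $\nabla Q(z^+)=0$ for the quadratic
$$Q(u):=\ell(u)+\tfrac\mu2\|u-x\|^2+\tfrac L{2\eta}\|u-z\|^2 .$$
Its Hessian is $\frac{L(1+\eta\sigma)}{\eta}I$, so $Q(z^+)+\mathcal Z^+=Q(x^*)$. Drop $\frac\mu2\|z^+-x\|^2$ on the left, take expectations, and apply (4) and Assumption 1.2 on the right:
$$\mathrm E\,\ell(z^+)+\frac S\eta+\mathrm E\,\mathcal Z^+\le \mathrm E\,Q(x^*)\le f^*+\frac{\mathcal Z}{1+\eta\sigma}.$$

Insert the three bounds into (10). The terms in $S$ cancel, because $\theta_1^2+\theta_1^2/\theta_2=\theta_1/\eta$. Subtracting $f^*$ and dividing by $\theta_1$ leaves

$$\mathrm E\big[\mathcal Z^++\mathcal Y^+\big]\le\frac{\mathcal Z}{1+\eta\sigma}+\theta_3\mathcal Y+\frac{p}{1+\theta_1}\mathcal W .$$

The coin toss gives $\mathrm E\,\mathcal W^+=(1-p)\mathcal W+\theta_2(1+\theta_1)\mathcal Y$. Adding this to the last display yields (8). ∎

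## D Convexity of the Components Cannot Be Dropped

This example only justifies the wording of Assumption 1.1 and is not used in the proofs.

Take $d=1$, $n=100$, $L=1$, $\mu=1/100$ and $f_i(x)=\frac12(\mu+s_i/2)x^2$, where half of the $s_i$ equal $1$ and half equal $-1$. Each $f_i'$ is $1$-Lipschitz, and $f(x)=\mu x^2/2$. The parameters of Theorem 4.2 are $\theta_1=\theta_2=1/2$ and $\eta=2/3$, so

$$z^+=q\Big(z-\frac{s_i}6(z-w)\Big),\qquad q:=\frac{150}{151}.$$

Start from $y^0=z^0=w^0=1$. The event that the first $k$ coins all keep the snapshot has probability $0.99^k$ and is independent of the indices. On this event, $u:=w-z$ satisfies $u^0=0$ and $u^+=1-q+q(1-s_i/6)u$. Thus $u\ge0$, $u^1=1-q$, and each further step multiplies the mean square of $u$ by at least $37q^2/36$. In total expectation, for $k\ge1$,

$$\mathrm E(w^k-z^k)^2\ge0.99^k\,\big(37q^2/36\big)^{k-1}(1-q)^2 .$$

Since $0.99\cdot37q^2/36>1.004$, the right side tends to infinity. Here $\Psi^k$ is at least a fixed positive multiple of $(w^k-z^k)^2$, so $\mathrm E\,\Psi^k\to\infty$.
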